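# The Mixed and No-Drop Swapping Problems on Tracks of Fixed Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the swapping problem, a vehicle of unit capacity rearranges objects of many types along a shortest closed route. Objects of the same type are interchangeable. We study tracks that are subdivisions of a fixed graph H, and determine for every H which of two standard variants are polynomially solvable, assuming P ≠ NP. The mixed variant, in which some types may be dropped on the way and others may not, is polynomial exactly when H is a line or a star. The no-drop variant is polynomial exactly when H is a caterpillar or consists of three stars joined to a common vertex of degree three. In particular, both variants are strongly NP-hard on a circle, even with at most four objects of each type. We also show that, on every track with h segments, a route within a factor 1 + ε of optimal can be found in time 2^{poly(h,1/ε)} times a fixed polynomial in the input size.

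## 1. Introduction

Stations are placed along a network of tracks. Each station initially holds at most one object and requires at most one object. The objects belong to types S = {1, …, m}, and supply equals demand for every type. A vehicle that carries one object at a time leaves a depot, satisfies all requirements, and returns. The *swapping problem* asks for a shortest such route.

The types are partitioned as S = S_d ∪ S_n. An object with type in S_d may be put down and collected later. An object with type in S_n stays on the vehicle until it is delivered. In the *mixed* problem the partition is part of the input, and in the *no-drop* problem S = S_n.

Anily and Hassin (1992) introduced the problem, proved it NP-hard on general graphs, and gave 2.5-approximation algorithms. Anily, Gendreau, and Laporte (1999) showed that the mixed problem is polynomial on a line. The same authors (2011) proved that the problem with S = S_d is NP-hard on trees and gave a 1.5-approximation. Anily and Pfeffer (2013) solved the line and the circle for a vehicle of unlimited capacity.

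More is known when there is a single object of each type. Atallah and Kosaraju (1988) solved the line and the circle, with and without drops; see also Frederickson (1993). On trees, Frederickson and Guan (1992, 1993) showed that the problem is polynomial with drops and NP-hard without them. Their hard trees have unboundedly many junctions. This is unavoidable unless P = NP, since Chen, Shi, and Xu (2024) solved the no-drop problem with one object per type in near-linear time on every track of fixed shape.

It is therefore natural to ask on which tracks the result for the line survives when objects are interchangeable. To our knowledge the answer was not known even for the circle. We answer the question for all shapes.

A *shape* is a connected multigraph H with h ≥ 1 edges and no vertex of degree two, except that the circle is represented by a single loop. A *junction* is a vertex of degree at least three. The *core* of a tree is the subtree induced by its junctions. A tree is

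- a *star* if it has at most one junction, so that the line is a star;
- a *caterpillar* if its core is empty or a path;
- *three-armed* if its core is K_{1,3} and the center of the core has degree exactly three in H.

**Theorem 1.1.** *Fix a shape H. If H is a star, the mixed problem on tracks of shape H is polynomially solvable. Otherwise it is NP-hard, even with at most four objects of each type. The hardness is strong except possibly when H is a tree with exactly two junctions.*

**Theorem 1.2.** *Fix a shape H. If H is a caterpillar or a three-armed tree, the no-drop problem on tracks of shape H is polynomially solvable. Otherwise it is strongly NP-hard, even with at most four objects of each type.*

**Theorem 1.3.** *Given ε > 0 and an instance I of the mixed problem whose shape has h edges, a route of length at most (1 + ε)OPT can be computed in time 2^{poly(h,1/ε)} |I|^{O(1)}.*

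Thus the no-drop problem is polynomial on every tree with at most six leaves and hard on some trees with seven. The mixed problem is already hard on the four-leaf tree shaped like the letter H. The exponents of the algorithms in Theorems 1.1 and 1.2 depend on the shape, while the exponent of |I| in Theorem 1.3 does not. In the strongly NP-hard cases the dependence on 1/ε cannot be polynomial unless P = NP. Our positive results for the mixed problem include the variant S = S_d, but we do not classify that variant.

Section 2 reformulates the problem in terms of flows. Section 3 gives the structure of optimal solutions on the tractable trees, and section 4 derives the exact algorithms. Section 5 proves the hardness results, and section 6 presents the approximation scheme.

## 2. Notations and preliminaries

A *track* of shape H is a subdivision G = (V, E) of H with positive integer edge lengths ℓ(e). Put N = |V|. The path or cycle that replaces an edge of H is a *segment*.

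Type 0 denotes the absence of an object. Vertex v holds type a_v and requires type b_v. It is a *station* if a_v ≠ b_v, and otherwise a_v = b_v = 0. Every vertex that is not a vertex of H is a station or the depot v_D. We assume that there is at least one station and that every type occurs, so m ≤ N. The vehicle starts and ends empty. Drops take place at vertices, and several objects may wait at one vertex. We write OPT for the optimal length.

For i ∈ S let V^i = {v : a_v = i or b_v = i}. For i ∈ S ∪ {0} let σ_i(v) be 1 if a_v = i ≠ b_v, let it be −1 if b_v = i ≠ a_v, and let it be 0 otherwise.

**Definition 2.1.** An *i-flow* x_i assigns a nonnegative number of traversals to each direction of each edge, so that departures minus arrivals at v equal σ_i(v). These numbers are integers. The length ℓ(x_i) is the total length of the traversals, and the *support* is the set of traversed edges. The *net flow* z_i is obtained by canceling opposite traversals. We regard z_i as a signed function on the edges. A *system* is a family x = (x_0, …, x_m) of such flows, and its length is the sum of their lengths.

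A *round trip* on an edge is one traversal in each direction. We can keep the support of a flow, without increasing its length, by retaining only its net flow and one round trip on each support edge of zero net flow.

**Definition 2.2.** The digraph D(x) has nodes (v, i) for v ∈ V and 0 ≤ i ≤ m. The node (v, i) lies *over* v in *layer* i. Layer i contains both directions of every edge in the support of x_i. The layers are joined by *transfer arcs*:

- (v, 0) → (v, i) and (v, i) → (v, 0), for every v ∈ V^i;
- (v, i) → (v, 0), for every v ∉ V^i and i ∈ S_d. These are the *drop arcs*.

The system x is *connected* if (v, 0) is reachable from ρ = (v_D, 0) for every station v.

The next lemma expresses the method of first balancing and then connecting, used by Atallah and Kosaraju (1988), Frederickson and Guan (1992), and Anily, Gendreau, and Laporte (1999).

**Lemma 2.3.** *OPT is the minimum length of a connected system. A connected system can be converted into a route that is no longer, in time polynomial in N and the number of traversals.*

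*Proof.* Given a route, let x_i count the traversals made with load i. Counting loadings and unloadings at each vertex shows that x is a system.

We claim that the state (position, load) of the vehicle is always reachable from ρ in D(x). Movements and unloadings follow arcs. If type i is loaded at v, then either v ∈ V^i or an object of type i was dropped at v earlier, in which case (v, i) has already been reached. This proves the claim. The vehicle is empty at every station at some time, so x is connected.

Conversely, let x be connected. Form a multidigraph with one arc in layer i for each traversal of x_i. Add the arc (v, 0) → (v, a_v) whenever a_v ≠ 0, and the arc (v, b_v) → (v, 0) whenever b_v ≠ 0. In-degrees equal out-degrees, so every component has an Euler tour. In such a tour the added arcs represent initial pickups and final deliveries.

Only drop arcs of D(x) can join different components. Start with the tour through ρ. Whenever a drop arc (v, i) → (v, 0) leads to a new component, drop the current object at v, follow the tour of that component recursively, and collect the object again. Since x is connected, every station is served. ∎

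## 3. Structural properties of an optimal solution on a tree

Let H be a tree. The net flows z_i are then determined by the instance. Define a network D with the nodes and transfer arcs of Definition 2.2, and with both directions of every edge in every layer. An edge e of layer i is *free*, with cost 0, if z_i(e) ≠ 0. Otherwise it is *paid*, with cost ℓ(e). Transfer arcs have cost 0.

**Definition 3.1.** The *terminals* are ρ, the nodes (v, 0) over stations, and the ends of free edges. Their set is denoted by T. A *connector* is an arborescence in D, rooted at ρ, that contains T and has only terminals as leaves. Let τ be the minimum cost of a connector.

Every component of the support of z_i has a leaf, and that leaf is a station. Hence every terminal other than ρ is reachable at no cost from a node (v, 0) over a station. A paid edge is used by making a round trip on it, so Lemma 2.3 gives

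OPT = Σ_i ℓ(z_i) + 2τ.  (1)

We use three immediate facts.

- **(F1)** Let i ≠ 0 and let v have degree at most two. If (v, i) is a terminal incident with a paid edge, then v ∈ V^i. This follows from flow conservation.
- **(F2)** Every node (v, i) with v ∈ V^i is a terminal. Thus a nonterminal outside layer 0 is entered only by paid arcs. If its type is in S_n, it is incident with no transfer arc.
- **(F3)** The nonterminals of layer 0 lie over vertices of H, so there are at most h + 1 of them.

The difficulty is that each of the m layers may supply its own branching nonterminals. The next two theorems control them.

**Theorem 3.2.** *Let H be a star. There are an optimal connector B and a set W of its nodes such that every node with two or more children belongs to T ∪ W. The set W is a union of at most h paths, each within one layer, and at most 3h further nodes.*

*Proof.* Let o be the junction, or an end of the track if H is a line. Choose an optimal connector B with as few paid arcs outside layer 0 as possible. Cut the subgraph formed by these arcs at every terminal, and call the resulting subtrees *pieces*. By (F2), the root of each piece is a terminal, and each nonterminal of B outside layer 0 lies in a piece.

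Suppose that a piece in layer i has a transfer arc from its root to layer 0, and that all its other terminals lie over V^i. Replace the piece by its copy in layer 0. A path of B that uses the piece enters at its root, and leaves it at a terminal or by a drop arc. Such a path can be rerouted through the copy using transfer arcs. The cost does not increase, which contradicts the choice of B.

By (F1), every piece therefore contains (o, i) as a terminal, and this node is not its root if i ∈ S_d. Since pieces are cut at terminals, the piece is a path within one segment. If i ∈ S_n, its inner nodes have one child each. If i ∈ S_d, the piece leads from a node over V^i to (o, i), and we call it a *run*. It remains to control the branching along runs.

For a type i with a run, let K_i be the component of the support of z_i that contains o. It has at least one edge. For each segment s, make the following selections whenever a candidate exists:

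- a longest run R_s within s;
- a type i(s) with a run, such that K_{i(s)} extends into s and does so as far as possible.

Let B_0 be the union of the paths in B from ρ to the last nodes of the runs R_s and to the nodes (o, i(s)). It has at most 2h leaves, and hence fewer than 2h branching nodes.

We claim that B_0 contains every run. Otherwise the last node (o, i) of some run is outside B_0. Choose a segment s into which K_i extends, and let w be the farthest vertex of K_i on s. Then w ∈ V^i and w ∈ K_{i(s)}. So D has a path of cost zero from (o, i(s)) through (w, i(s)), (w, 0), and (w, i) to (o, i). This path can replace the paid arc of B entering (o, i), contradicting optimality.

Finally, suppose that an inner node (v, i) of a run in s has a child outside B_0. That child is (v, 0). Reattach it, at no cost, to the node of R_s over v. This creates no cycle, because R_s lies in B_0 and B_0 is closed under taking ancestors.

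After these changes, an inner node of a run can branch only if it lies on some R_s or branches in B_0. Let W consist of the paths R_s, the branching nodes of B_0, and the nonterminals of B in layer 0. The bound follows from (F3). ∎

If S = S_n, the network D is symmetric and a connector is simply a Steiner tree. Cutting it at the terminals gives its *full components*.

**Theorem 3.3.** *Let S = S_n, and let H be a caterpillar or a three-armed tree. Every optimal connector B has a set W of at most (h + 1)(2h² + 1) nodes such that cutting B at T ∪ W leaves subtrees with at most three leaves each.*

*Proof.* Consider a full component C with at least three leaves that does not lie in layer 0. By (F2), it consists of paid edges in a single layer i ≠ 0. A leaf of C is a *junction leaf* if it lies over a junction, and a *station leaf* otherwise. By (F1), station leaves lie over V^i.

The *spoke* of a station leaf is the path in C from that leaf to the first node over a junction. The *class* of the spoke is this junction together with the segment containing the spoke. There are at most 2h classes, and different spokes of C have different classes.

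We claim that two different components C and C′ cannot both have spokes of the same two classes. Suppose they do, and let P be a longest of the four spokes. The two station leaves of one class lie over the same segment, and their distance is the difference of two positive spoke lengths. Hence they can be joined through layer 0 at cost strictly less than ℓ(P).

These two connections, together with the paths between the respective leaves in C and in C′, form a closed walk that uses P once. Deleting the edges and inner nodes of P splits B into two trees. One of the two connections must join terminals in different trees. Adding it yields a cheaper connector, a contradiction.

Thus at most 2h² components C have two or more station leaves. Let W consist of their branching nodes and the nonterminals of B in layer 0. Each such component has at most h + 1 branching nodes, so W has the stated size. Cutting at W splits these components, and those of layer 0, into paths.

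Every remaining component C has at most one station leaf. Its junction leaves are the leaves of a subtree of the core. In a caterpillar there are at most two of them, so C has at most three leaves. In a three-armed tree there are at most three. If there are exactly three, C contains the entire core and ends at its three outer vertices. The center has no other segment, so C has no other leaf. ∎

## 4. The algorithms for the polynomial cases

The first algorithm uses minimum spanning arborescences, which can be computed in polynomial time (Edmonds (1967)).

**ALGORITHM STAR.**

*Step 1.* Compute the net flows and the network D.

*Step 2.* Enumerate all node sets W that are unions of at most h paths, each within one layer, and at most 3h further nodes. For each W, find a minimum spanning arborescence rooted at ρ in the complete digraph on T ∪ W. Use shortest-path costs in D as arc costs.

*Step 3.* Take the cheapest result and expand its arcs into paths of D. Add a round trip for each paid edge used, and apply Lemma 2.3.

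The second algorithm uses the following theorem of Iwata and Kobayashi (2019). Suppose the columns of a matrix over a fixed finite field are partitioned into weighted pairs. Then a minimum-weight column basis that is a union of pairs can be found in polynomial time, if one exists.

In particular, if the edges of a multigraph are partitioned into weighted pairs, we can find a minimum-weight spanning tree that is a union of pairs. The use of this problem to assemble Steiner trees from components with three terminals is due to Prömel and Steger (2000).

**ALGORITHM PARITY.**

*Step 1.* Compute the net flows and the network D. For each set Q of two or three nodes, compute the minimum cost w(Q) of a tree containing Q. This is the minimum, over all nodes, of the sum of the distances to Q.

*Step 2.* Enumerate all node sets W of size at most (h + 1)(2h² + 1), and all integers k with 0 ≤ k < |T ∪ W|. Build a multigraph on T ∪ W and k new nodes d_1, …, d_k, with the following pairs of edges:

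- {uv, uv′}, of weight w({u, v, v′}), for distinct u, v, v′ ∈ T ∪ W;
- {uv, ρd_j}, of weight w({u, v}), for distinct u, v ∈ T ∪ W and 1 ≤ j ≤ k.

Different pairs use different copies of an edge. Find a minimum-weight spanning tree that is a union of pairs, if there is one.

*Step 3.* Take the cheapest result and replace its pairs by the corresponding trees of D. Add a round trip for each paid edge used, and apply Lemma 2.3.

**Theorem 4.1.** *For fixed H, Algorithm STAR solves the mixed problem in polynomial time if H is a star. Algorithm PARITY solves the no-drop problem in polynomial time if H is a caterpillar or a three-armed tree.*

*Proof.* The network has O(N²) nodes, and a path in a layer is determined by its ends. Both enumerations are therefore polynomial for fixed H.

Every result in Step 2 expands to a subgraph of D, of no greater cost, in which all terminals are reachable from ρ. In Algorithm PARITY this holds because each d_j is a leaf, so the other edges span T ∪ W. By (1), it suffices to exhibit a result of cost at most τ.

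For Algorithm STAR, take B and W from Theorem 3.2. Cutting B at T ∪ W gives directed paths, and these define a spanning arborescence on T ∪ W.

For Algorithm PARITY, take B and W from Theorem 3.3. Let k be the number of resulting subtrees with two leaves. Represent each subtree by a pair of edges on its leaves, using a different d_j for each subtree with two leaves. The pairs form a spanning tree of weight at most τ. ∎

*Remark.* On a line, the proof of Theorem 3.2 leaves no pieces, and one arborescence computation spanning all terminals suffices. Step 4 of the swapping algorithm of Anily, Gendreau, and Laporte (1999), as printed, spans only their "unreachable components," and this can miss the optimum. Place pairs of stations at {−1, 0}, {1, 100}, and {99, 101}, with the depot at 0. Let each pair exchange two types of its own, and allow drops only for the last pair. The printed rule adds a round trip over [0, 99], whereas round trips over [0, 1] and [100, 101] suffice. Our proofs do not rely on that step.

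## 5. The NP-hard cases

A *wire* from station u to station v is a new type in S_n with a single object, held by u and required by v. Wires let us connect stations in an arbitrary pattern, wherever they lie on the track.

### 5.1. Shapes containing a cycle

An *A-trail* of a plane graph is a closed Euler trail in which every two successive edges are neighbors in the cyclic order at their common vertex. Deciding whether an A-trail exists is NP-complete, even for simple 3-connected plane Eulerian graphs (Andersen and Fleischner (1995), strengthening Bent and Manber (1987)).

**Definition 5.1.** A *switch system* is a multidigraph in which each vertex has at least four arc-ends, arranged in a cyclic order that alternates between incoming and outgoing ends. A *setting* chooses, at every vertex, one of the two perfect matchings of cyclically consecutive ends. A setting decomposes the arcs into closed trails, and it is *good* if there is only one trail.

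**Lemma 5.2.** *Deciding whether a switch system has a good setting is NP-complete, even if all degrees are 4, 6, or 8.*

*Proof.* Color the faces of a 3-connected plane Eulerian graph black and white, and direct each edge with the black face on its left. This gives a switch system whose good settings correspond to the A-trails.

To reduce the degrees, consider a vertex with ends e_1, …, e_{2k} in cyclic order, where k ≥ 5. Replace it by two vertices with cyclic orders

(p_1, p_2, p_3, e_1, …, e_{2k−5}) and (q_1, q_2, q_3, e_{2k−4}, …, e_{2k}).

Join p_j to q_j for j = 1, 2, 3, directing the new arcs so that both orders alternate. The new degrees are 2k − 2 and 8.

A setting that contains both p_1p_2 and q_1q_2, or both p_2p_3 and q_2q_3, closes a trail of two arcs and is not good. In each of the other two settings, the three new arcs lie on one path. One of these settings induces the matching e_{2k}e_1, e_2e_3, … on the original ends, and the other induces e_1e_2, e_3e_4, …. The replacement therefore preserves the answer. Repeat it until all degrees are at most 8. ∎

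**Theorem 5.3.** *If H contains a cycle, the no-drop problem on tracks of shape H is strongly NP-hard, with at most four objects of each type.*

*Proof.* Take a switch system from Lemma 5.2, with vertices t = 1, …, p of degrees 2k_t. Use a circle of circumference L = 24p(h + 1). Represent the ends at t, in their cyclic order, by stations at positions

t(h + 1) + jL/(2k_t) (mod L), for 0 ≤ j < 2k_t.

All these positions are distinct, since L/(2k_t) is a multiple of p(h + 1). An incoming end at t holds an object of type t, and an outgoing end requires one. For each arc, add a wire from its outgoing end to its incoming end. Let any station be the depot. Define β to be pL/2 plus the sum, over all wires, of the circular distance between their ends.

Identify the circle with a cycle of H, placing the vertices of that cycle at integer points that are not stations. Give all other edges length β + 1. A system of length at most β is then confined to the circle.

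Between consecutive stations of type t, the clockwise net flow of that type alternates between w + 1 and w, for some integer w. Its length is (|w + 1| + |w|)L/2, which is at least L/2. Equality holds exactly when w is 0 or −1, and these two values give the two matchings at t.

Hence a system of length at most β has x_0 = 0, routes every wire along a shortest path, and realizes a setting. Conversely, every setting is realized by a system of length β. In D(x) the stations are joined only along wires and matched ends, so the system is connected exactly when the setting is good. Lemma 2.3 completes the proof, and all numbers are polynomially bounded. ∎

### 5.2. Conventions for trees

By (1), it suffices to show that deciding whether τ ≤ β is hard. Edges whose lengths are not specified are *long*, meaning that they have length β + 1. A connector of cost at most β uses no long paid edge.

A *pair* of type t consists of a station holding type t and a station requiring it, in that order. The paths joining different pairs of the same type will be vertex-disjoint. They therefore form the support of z_t. A pair *straddles* a junction if its stations lie on two different segments at that junction.

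The stations will be partitioned into *groups*. Each group consists of pairs and single stations, and has at least two stations. Arrange the items of a group cyclically, and add a wire from the last station of each item to the first station of the next. Every station now holds and requires an object, so z_0 = 0.

The layer-0 nodes of a group and the free paths of its pairs and wires are mutually reachable at no cost. We contract them to one node, named after the group. Every terminal belongs to a group. A wire layer communicates only with its own group, so its paid edges can be ignored.

### 5.3. The no-drop problem

**Theorem 5.4.** *If the tree H is neither a caterpillar nor three-armed, the no-drop problem on tracks of shape H is strongly NP-hard, with at most four objects of each type.*

*Proof.* Choose three leaves c_1, c_2, c_3 of the core, and let Y be the subtree spanning them. Some inner vertex o of Y is incident with an edge of H outside Y, since otherwise H would be three-armed. Call this edge the *stem*. Each c_j is incident with at least two pendant edges of H.

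We reduce from three-dimensional matching (Garey and Johnson (1979)). We are given disjoint sets U_1, U_2, U_3 of size q and triples t = 1, …, p, each with one element in each set. The question is whether q triples cover all elements. We may assume that every element lies in some triple. Put

A = q(2p + h) + 1 and β = q(4A + 2p + h).

Then β < (4q + 1)A. Place no stations on Y. Give its three edges at c_1, c_2, c_3 length A, and give its other edges length 1.

Create a group for each element, and a root group containing the depot. Triple t becomes a type with four pairs. For j = 1, 2, 3, one pair straddles c_j on two pendant segments and belongs to the group of the element of t in U_j. The fourth pair belongs to the root group and lies on the stem, at distances A + 2t and A + 2t + 1 from o.

Delete the long paid edges. Layer 0 then joins no two groups. Apart from dead ends, layer t consists of a copy of Y and a path along the stem. This is a tree whose four leaves are the root group and the three elements of t. Its total cost is at most 4A + 2p + h, and the four leaves have disjoint terminal paths of cost at least A each.

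A perfect matching therefore gives τ ≤ β. Conversely, suppose that a Steiner tree of cost at most β in the contracted network has full components with k_1, …, k_n leaves. Each k_j is at most 4, and Σ(k_j − 1) = 3q, so n ≥ q. The cost is at least AΣk_j = (3q + n)A, so n = q. Every component thus has four leaves, and the corresponding q triples cover all elements. ∎

### 5.4. The mixed problem

Drops allow connections in one direction only.

**Definition 5.5.** A *link* from group Γ to group Γ′, of price π ≥ 0, is built on a part of a segment that contains no other stations. Place three consecutive stations u, v, w there, and let (u, w) be a pair in Γ of a new type in S_d. If π = 0, put v in Γ′. If π > 0, let v and another station v′ form a new group, and place a station of Γ′ next to v′ at distance π. All other edges at these stations are long.

The drop arc over v reaches the group of v from Γ at no cost. If π > 0, the only other usable connection of that group is the edge of cost π to Γ′. A connector that uses this edge toward Γ′ must enter the new group from Γ. Thus a link acts exactly as an arc Γ → Γ′ of cost π.

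We reduce from the following problem. An acyclic digraph has vertices 0, …, r + 1, numbered in topological order, and the vertices 1, …, r are colored with C colors. The question is whether there is a *rainbow path* from 0 to r + 1, that is, a path whose inner vertices have distinct colors.

This is a form of the forbidden-pairs problem of Gabow, Maheshwari, and Osterweil (1976). To see that it is NP-hard, take a 3SAT formula and connect the following gadgets in series, through vertices with private colors. A variable has two parallel paths, one for each value, with a vertex for each literal occurrence that the value makes false. A clause has one parallel vertex for each of its literal occurrences. The two vertices representing the same occurrence share a color, used nowhere else. Rainbow paths exist exactly when the formula is satisfiable.

**Theorem 5.6.** *If the tree H has at least two junctions, the mixed problem on tracks of shape H is NP-hard, with at most three objects of each type. If H has at least three junctions, it is strongly NP-hard under the same restriction.*

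*Proof.* The two reductions share most of their construction.

*Common construction.* Choose adjacent junctions o and c, and join them by an edge of length A. The numbers A and λ_1, …, λ_r are specified below. Put Λ = Σλ_t.

Create groups Q_0 and F, groups P_t, Q_t, X_t for 1 ≤ t ≤ r, and a group Z_γ for each color γ. The depot is a station of Q_0. Write P_{r+1} = F.

Each t ∈ {1, …, r} becomes a type in S_n with three pairs, one in each of P_t, Q_t, X_t. The pair in X_t straddles c on two fixed segments other than oc. The pair in P_t lies on a fixed segment at o other than oc, at distances λ_t and λ_t + 1 from o. On one of the segments containing the X_t stations, and beyond those stations, build the following links:

- X_t → Z_γ of price 0 and Z_γ → X_t of price λ_t, where γ is the color of t;
- F → P_t of price 0, for 1 ≤ t ≤ r;
- Q_t → P_u for each arc (t, u) of the digraph, with prices specified below.

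Write o_t for the node (o, t). In the contracted network it is joined to P_t at cost λ_t and to X_t at cost A.

*Three junctions.* Choose o so that it has a second adjacent junction c′, and put the P_t stations on a third segment at o. Set λ_t = 2t, and give the edge oc′ length L = 2r + 1. Let the pair in Q_t straddle c′ on two segments other than oc′. The links Q_t → P_u have price 0. Add links F → Q_t of price L. Set

A = Λ + rL + 1 and β = CA + Λ + rL.

Apart from dead ends, the remaining connections are the edges o_tQ_t of cost L and the layer-0 edges P_tP_{t+1} of cost 1, for t < r.

*Two junctions.* Set λ_t = 4^{r+1−t} for t ≤ r, and λ_{r+1} = 0. Place the pair in Q_t on a third segment at o, at distances λ_t and λ_t + 1. Give F one station at distance 1 from o on each of the two segments carrying the P_t and Q_t pairs. Write Q_{r+1} = F, and define

κ_t = λ_{t+1} + 1 and g_t = λ_t − κ_t.

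Then g_t > κ_t > 0. The link Q_t → P_u has price Σ_{t<k<u} κ_k. Set

A = 2Λ + 1 and β = CA + 2Λ.

Apart from dead ends, the remaining connections are the edges o_tQ_t of cost λ_t and the layer-0 edges P_tP_{t+1} and Q_tQ_{t+1} of cost g_t, for 1 ≤ t ≤ r.

*A rainbow path gives τ ≤ β.* Follow the path from Q_0 to F, using its links and the arcs P_t → o_t → Q_t at its inner vertices. For each t off the path, reach P_t from F. Reach Q_t from F in the first construction, and from Q_{t+1} in the second.

The links on the path and the arcs entering the Q_t have total cost rL in the first construction. In the second their total cost is Λ, because each t off the path contributes κ_t + g_t = λ_t.

Choose a representative t of each color, taking it on the path if the color occurs there. Use P_t → o_t → X_t → Z_γ, and reach the other X groups of that color from Z_γ. Each t pays λ_t once, either to enter o_t or to enter X_t. This part costs CA + Λ, so the total is β.

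*If τ ≤ β, there is a rainbow path.* Let B be an arborescence of cost at most β spanning the groups. For each color, the set consisting of Z_γ and its groups X_t can be entered only by an arc o_t → X_t. Since β < (C + 1)A, exactly one such arc is used per color, and no arc X_t → o_t is used. Let J be the set of indices t of the arcs used. They have distinct colors.

Assign charges as follows:

- for t ∈ J, charge A to X_t and λ_t to o_t;
- for t ∉ J, charge λ_t to X_t;
- for 1 ≤ t ≤ r, charge Q_t with L in the first construction and with g_t in the second.

All other nodes have charge 0. Every arc of B costs at least the charge of its head, and we call the difference its *excess*.

Let Π be the path in B from Q_0 to F. It avoids the X and Z groups. It suffices to show that Π uses only links Q_t → P_u, arcs P_t → o_t with t ∈ J, and arcs o_t → Q_t, since it then describes a rainbow path.

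In the first construction the charges sum to β, so all excesses are zero. The only other arcs of zero excess outside the X and Z groups leave F, and they cannot lie on Π.

In the second construction the charges sum to β − K, where K = Σκ_t. The total excess of Π is therefore at most K. Define

φ(Q_t) = Σ_{k>t} κ_k, φ(P_t) = φ(o_t) = Σ_{k≥t} κ_k, φ(F) = 0.

Along Π the potential φ decreases by exactly K. The possible arcs of Π are as follows.

| Arc | Excess | Decrease in φ |
|---|---|---|
| link Q_t → P_u | Σ_{t<k<u} κ_k | Σ_{t<k<u} κ_k |
| P_t → o_t, t ∈ J | 0 | 0 |
| o_t → Q_t | κ_t | κ_t |
| P_t → o_t with t ∉ J, or o_t → P_t | λ_t | 0 |
| P_t → P_{t+1} | g_t | κ_t |
| Q_t → Q_{t+1}, t < r | g_t − g_{t+1} | κ_{t+1} |
| Q_r → F in layer 0 | g_r | 0 |
| Q_t → o_t, P_{t+1} → P_t, or Q_{t+1} → Q_t | at least 0 | negative |

In the first three rows the excess equals the decrease. In all other rows it is strictly larger. For the sixth row this follows from g_t > λ_{t+1} = g_{t+1} + κ_{t+1}. Hence Π uses only arcs from the first three rows.

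Both constructions have polynomial encoding length, and the first uses polynomially bounded numbers. ∎

Theorem 1.1 follows from Theorems 4.1, 5.3, and 5.6. Theorem 1.2 follows from Theorems 4.1, 5.3, and 5.4. The reduction for two junctions uses exponentially large lengths, and we leave open whether that case has a pseudopolynomial algorithm.

## 6. The approximation scheme

Now let H be arbitrary. For each i, compute a shortest i-flow y_i by a minimum-cost flow algorithm. Any other net i-flow differs from y_i by a circulation, which is constant along each segment. Let 𝒵_i be the set of net i-flows that differ from y_i by at most 2^h on every edge. It has at most (2^{h+1} + 1)^h members.

The next lemma applies the proximity argument of Chen, Shi, and Xu (2024) to a single layer.

**Lemma 6.1.** *Every i-flow can be replaced by one that is no longer, whose support contains the original support, and whose net flow lies in 𝒵_i.*

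*Proof.* Let z be the net flow, and write y = y_i. Decompose z − y into directed cycles that agree with its sign on every edge. The track has fewer than 2^h cycles. If z ∉ 𝒵_i, some directed cycle therefore occurs twice. Orient the edges of this cycle along it, so that z ≥ y + 2 on them.

On the cycle, remove one forward traversal wherever z ≥ 2, and add one backward traversal elsewhere. The support does not shrink. Writing ℓ{·} for the total length of the cycle edges that satisfy a condition, the change in length is

ℓ{z ≤ 1} − ℓ{z ≥ 2} ≤ ℓ{y ≤ −1} − ℓ{y ≥ 0} ≤ 0.

The last inequality holds because adding the cycle to y cannot shorten y. The operation reduces Σ_e |z(e) − y(e)|, so repeating it proves the lemma. ∎

**Lemma 6.2.** *Given x_1, …, x_m, a shortest x_0 that makes the system connected can be found in time 2^{poly(h)} |I|^{O(1)}.*

*Proof.* By Lemma 6.1, it suffices to try every net flow z_0 ∈ 𝒵_0. Form a network on V. Give each edge e cost 0 if z_0(e) ≠ 0, and cost 2ℓ(e) otherwise. Add an arc u → v of cost 0 whenever (v, 0) can be reached from (u, 0) through a single layer i ≠ 0.

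We need a cheapest arborescence from the depot that contains all stations. It can omit only vertices of H. Enumerate the omitted set and compute a minimum spanning arborescence on the remaining vertices. ∎

A *passage* through layer i ≠ 0 is a path of D(x) that enters this layer from layer 0, stays in it, and returns to layer 0. A component of the support of x_i is *interior* if it contains no vertex of H. An interior component is a path inside one segment.

**Lemma 6.3.** *Let K be an interior component of x_i, where i ≠ 0. Suppose that a system x′ has the same net i-flow on K, and that the support of x′_0 contains every edge of K with zero net i-flow. Then every passage through K can be replaced by a path in D(x′) with the same ends.*

*Proof.* The vertices of V^i cut K into subpaths of constant net flow. By conservation, a subpath with nonzero net flow has both ends in V^i. It can therefore be entered from layer 0 and crossed in layer i. If i ∈ S_d, it can also be left at any vertex. Every other subpath can be followed in layer 0. Concatenating these paths reproduces the passage. ∎

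In the algorithm, an *initial path* is a subpath of a segment that starts at one of the 2h segment ends. Let 0 < ε ≤ 1. Delivering the objects one by one shows that OPT ≤ (2N + 1)ℓ(E).

**THE APPROXIMATION ALGORITHM.**

*Step 1.* For each power of two Θ with Σ_{i≥1} ℓ(y_i) ≤ Θ ≤ 2(2N + 1)ℓ(E), perform Steps 2–4.

*Step 2.* Put δ = εΘ/h and η = ε³Θ/h². Call a type i ∈ S *major* if ℓ(y_i) ≥ εδ, and *minor* otherwise. Set x_i = y_i for every minor type.

*Step 3.* For every major type, choose a net flow z_i ∈ 𝒵_i. Also choose, for each segment end, an integer j with 0 ≤ j ≤ ⌈Θ/η⌉. This selects the longest initial path at that end whose length is at most jη. Obtain x_i from z_i by adding one round trip on each edge of the selected paths that has zero net flow.

*Step 4.* For every combination of choices in Step 3, compute x_0 by Lemma 6.2.

*Step 5.* Convert the shortest system found into a route by Lemma 2.3.

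**Theorem 6.4.** *The approximation algorithm runs in time 2^{poly(h,1/ε)} |I|^{O(1)} and returns a route of length at most (1 + 28ε)OPT.*

*Proof.* There are at most Θ/(εδ) = h/ε² major types. Each has at most (2^{h+1} + 1)^h (h²/ε³ + 2)^{2h} choices. This gives the time bound.

Consider the value Θ with OPT ≤ Θ < 2·OPT, and an optimal connected system x. By Lemma 6.1, we may assume that z_i ∈ 𝒵_i for every i. We may also assume that each x_i consists of its net flow and single round trips on edges of zero net flow. We transform x_1, …, x_m into flows considered by the algorithm. Throughout, the support of x_0 only grows and every passage is reproduced, so the system stays connected.

*Major types.* Move the round trips of interior components to layer 0. This preserves the length, and Lemma 6.3 reproduces their passages.

The other components meet each segment in at most two initial paths, each of length at most Θ. Round each length up to a multiple of η, extend the path as in Step 3, and add round trips on its new edges of zero net flow. The resulting flow is one of those in Step 3. Over all major types, the added length is at most

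(h/ε²) · 2h · 2η = 4εΘ.

*Minor types with ℓ(x_i) ≥ δ.* Replace x_i by y_i, and add to x_0 both the old x_i and the reverse of y_i. Together these two flows form a circulation, so x_0 remains a 0-flow. Its support now contains that of the old x_i, which reproduces all passages. The length increases by 2ℓ(y_i) < 2εδ ≤ 2εℓ(x_i). The total increase for these types is at most 2εΘ.

*Minor types with ℓ(x_i) < δ.* Let E_0 be the union of all initial paths of length at most 2δ. Add one round trip on each edge of E_0 to x_0. This is done once for all these types and costs at most 8hδ = 8εΘ.

For each such type, move its round trips to layer 0 and replace z_i by y_i. This does not increase the length. Consider a component K of the old x_i. If K contains a vertex of H, or lies in a segment of length at most 2δ, then its edges lie in E_0 and its passages are reproduced in layer 0.

Otherwise K is interior to a segment of length greater than 2δ. On that segment z_i = y_i. Indeed, if they differed, they would differ on every edge of the segment, giving ℓ(z_i) + ℓ(y_i) > 2δ, whereas both terms are less than δ. Lemma 6.3 therefore applies to K.

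We have obtained a connected system of length at most OPT + 14εΘ ≤ (1 + 28ε)OPT. Its flows x_1, …, x_m are considered by the algorithm, and Step 4 completes them at no greater cost. Running the algorithm with min{1, ε/28} in place of ε proves Theorem 1.3. ∎
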